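# How Far the Inverse of Sanov's Theorem Extends Without Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_k$ be iid with law $\mu$ on an infinite Polish space $\Omega$. For compact $\Omega$, Ganesh and O'Connell proved that Dirichlet posteriors obey a large deviation principle in the weak topology, with rate function $H(\mu|\cdot)$. We ask what any prior can achieve when $\Omega$ is not compact, or when the weak topology is replaced by the $\tau$-topology or total variation. We assume that the prior mean has support $\Omega$ and that the posterior is well defined at $\mu$. In these settings the principle forces Schwartz's Kullback–Leibler support condition. A single prior can satisfy it almost surely at every law of a class if and only if the whole class has finite entropy relative to one probability measure. For canonical Pólya trees with mean $\lambda$ and parameters $a_m$, and for $\mu\ll\lambda$, the principle holds exactly when $H(\mu|\lambda)<\infty$, $\sum 1/a_m<\infty$ and $a_m/m\to\infty$. When it fails for such a tree, we find the largest multiple of $H(\mu|\cdot)$ for which the upper bound survives.

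## 1 Introduction

Let $\Omega$ be an infinite Polish space and $\mathcal M$ the set of Borel probability measures on it. We use three topologies on $\mathcal M$: the weak topology, the $\tau$-topology generated by the maps $\nu\mapsto\nu(A)$ for Borel $A$, and the topology of the variation distance $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. Measures on $\mathcal M$ are always defined on the Borel $\sigma$-algebra $\mathcal B$ of the weak topology. A sequence $P_n$ of probability measures on $\mathcal M$ obeys the *large deviation principle* (LDP), with lower semicontinuous rate function $I:\mathcal M\to[0,\infty]$, if

$$-\inf_{B^\circ}I\le\liminf_n\frac1n\log P_n(B)\le\limsup_n\frac1n\log P_n(B)\le-\inf_{\bar B}I,\qquad B\in\mathcal B .$$

The relative entropy $H(\mu|\nu)$ equals $\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and is infinite otherwise.

Suppose $X_1,X_2,\dots$ are iid with law $\mu$. By Sanov's theorem, their empirical measures $L_n$ obey the LDP with rate function $H(\cdot|\mu)$ on every Polish space, even in the $\tau$-topology [2]. Ganesh and O'Connell found a Bayesian inverse, in which the posterior distributions obey the LDP with rate function $H(\mu|\cdot)$. They proved it for finite $\Omega$ in [8], and for Dirichlet priors on compact $\Omega$, in the weak topology, in [9]. The second paper leaves general Polish spaces open. It observes that $H(\mu|\cdot)$ need not have compact level sets there, and that weak convergence of $L_n$ is not enough for an LDP in the $\tau$-topology.

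The annealed LDP of Feng [6] and the non-asymptotic bounds of Perrault et al. [17] also assume compactness. Grendár [11] gives a Sanov-type theorem for discrete priors. We know of no earlier work that determines when a full posterior LDP is possible without compactness.

We call a topology on $\mathcal M$ *non-compact* if it is the $\tau$-topology, the variation topology, or the weak topology over a non-compact $\Omega$. Our first result is an obstruction for every prior $\pi$ whose mean has support $\Omega$. In a non-compact topology, at a law $\mu$ where the posterior is well defined, the inverse Sanov theorem implies

$$\pi\{\nu:H(\mu|\nu)<\epsilon\}>0\quad\text{for all }\epsilon>0. \tag{1}$$

This is the condition of Schwartz [18]. It is sufficient for weak consistency but far from necessary, and the Dirichlet priors of [9] violate it at every non-atomic $\mu$. For the LDP it becomes necessary as soon as compactness is lost.

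A matching construction then identifies the classes of laws that a single prior can serve: they are those with finite entropy relative to a common measure. For finite-entropy sources on a countable alphabet, this is Kieffer's criterion for the existence of a universal code [14]; see also [13]. On the integers we show further that, for every prior of full support and a generic $\mu$, no rate function at all gives an LDP.

Finally, we solve the problem for canonical Pólya trees, at all laws absolutely continuous with respect to the prior mean. It is known that $\sum1/a_m<\infty$ gives random measures with densities [15], and gives (1) at laws of finite entropy [10]. Hellinger consistency was proved under stronger growth conditions in [1, 19]. We obtain the exact criterion for the LDP in the non-compact topologies, which is strictly stronger than (1), and the best constant in the upper bound when the criterion fails.

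## 2 The LDP for general priors

The *mean* of a prior $\pi$ is $\lambda=\int\nu\,d\pi(\nu)$. As in [9], we assume throughout that prior means have support $\Omega$. The posterior $\pi_n$ given $X_1,\dots,X_n$ is determined only up to null sets of $m_n=\int\nu^{n}d\pi(\nu)$. We call it *well defined at $\mu$* if $\mu^n\ll m_n$ for all $n$. In that case all versions agree almost surely, and $\mu\ll\lambda$.

We say that *the inverse Sanov theorem holds at $\mu$* if the posterior is well defined at $\mu$ and almost surely obeys the LDP with a rate function satisfying

$$I(\nu)\ge H(\mu|\nu)\ \text{ for all }\nu,\quad\text{with equality if }\nu\ll\lambda. \tag{2}$$

This allows $I=H(\mu|\cdot)$. It also allows for the fact that, in the stronger topologies, measures charging a $\lambda$-null set lie outside the support of the prior. Our positive results have the rate function $I_\mu$ defined as follows. In the weak topology, $I_\mu=H(\mu|\cdot)$. In the other two, $I_\mu(\nu)=H(\mu|\nu)$ on the closed set $\{\nu\ll\lambda\}$, and $I_\mu=\infty$ elsewhere.

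**Theorem 1** *Fix a non-compact topology.*

*(a) Let $\pi$ be a prior with mean $\lambda$ whose posterior is well defined at $\mu$. Suppose that (1) fails, as it does whenever $H(\mu|\lambda)=\infty$. Then, almost surely, $\pi_n$ obeys no LDP with a rate function satisfying (2).*

*(b) Let $\lambda\in\mathcal M$ have support $\Omega$, and let $Q_n$ be arbitrary probability kernels from $\Omega^n$ to $\mathcal M$. There is a law $\mu\ll\lambda$ under which, almost surely, $Q_n(X_1,\dots,X_n;\cdot)$ obeys no LDP with a rate function satisfying (2).*

By (b), no choice of prior and of versions of its posterior extends the almost sure theorem of [9] to all laws on a non-compact space. Priors depending on $n$ or on the data cannot do so either. The next result shows that the entropy restriction in (a) is best possible.

**Theorem 2** *Let $\lambda\in\mathcal M$ have support $\Omega$. There is a prior, with mean between two positive multiples of $\lambda$, such that the following holds for every $\mu$ with $H(\mu|\lambda)<\infty$. The posterior is well defined at $\mu$, and almost surely it obeys the LDP with rate function $I_\mu$ in all three topologies.*

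**Corollary:** *Fix a non-compact topology and a set $S\subset\mathcal M$. There is a prior for which the inverse Sanov theorem holds at every $\mu\in S$ if and only if some $q\in\mathcal M$ satisfies $H(\mu|q)<\infty$ for all $\mu\in S$.*

Necessity follows from Theorem 1(a), with $q$ the prior mean. For sufficiency, apply Theorem 2 to the average of $q$ and a law of full support. For example, on $\mathbb N$ one prior serves all laws with a finite logarithmic moment, as we see by taking $q(k)\propto k^{-2}$.

On $\mathbb N$ the three topologies coincide, and a prior of full support has a posterior that is well defined everywhere. Here we can also exclude rate functions that violate (2).

**Theorem 3** *Let $\Omega=\mathbb N$ and let $\pi$ have support $\mathcal M$. For every $\mu$ outside a meagre subset of $\mathcal M$, almost surely $\pi_n$ obeys no LDP, whatever the rate function.*

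The proofs use four lemmas, which are proved in the appendix.

Fix pairwise disjoint non-empty open sets $G_1,G_2,\dots\subset\Omega$, which exist in any infinite metric space. If $\Omega$ is not compact, we take them to be locally finite, using shrinking balls around a sequence with no cluster point. The sets

$$U_j(t)=\{\nu:\nu(G_j)>t\}$$

are open in all three topologies.

**Lemma 1** *Fix a non-compact topology. Let $P_n$ be probability measures on $\mathcal M$, and let $B\in\mathcal B$, $t>0$ and $0\le\kappa<\infty$. If $\limsup_n n^{-1}\log P_n(B\cap U_j(t))\ge-\kappa$ for every $j$, then $B$ contains a closed set $F\in\mathcal B$ with $\limsup_n n^{-1}\log P_n(F)\ge-\kappa$.*

Sets escaping to infinity are a known source of failure for closed-set upper bounds; Gwóźdź [12] uses them in entropic optimal transport. What is special here is that $B$ is an arbitrary measurable set, and that the cost of reaching $U_j(t)$ tends to zero with $t$, uniformly in $j$.

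**Lemma 2** *(a) If a probability measure on $\mathcal M$ with mean $q$ charges $\{\nu:H(\mu|\nu)<\infty\}$, then $H(\mu|q)<\infty$.*

*(b) For every $q\in\mathcal M$, the set $\{\mu:H(\mu|q)<\infty\}$ is meagre in each of the three topologies. If $\lambda$ has support $\Omega$, this set omits some $\mu\ll\lambda$.*

Let $\mathcal A_k$ be nested finite partitions of $\Omega$ that generate its Borel sets, and put

$$H_k(\mu|\nu)=\sum_{A\in\mathcal A_k}\mu(A)\log\frac{\mu(A)}{\nu(A)}.$$

We use the standard facts that $H_k\uparrow H$ (see [9]) and that $H$ is jointly weakly lower semicontinuous [3, Lemma 1.4.3]. Given $\lambda$, let $\mathcal D$ be the countable set of probability measures $\sum c_A\lambda(\cdot|A)$, where $A$ runs over the $\lambda$-positive cells of some $\mathcal A_k$ and the $c_A$ are positive rationals. For $\sigma\in\mathcal D$ and $\eta>0$, define

$$V(\sigma,\eta)=\{\nu:\|\nu-\sigma\|<\eta,\ H(\mu|\nu)<H(\mu|\sigma)+\eta\}.$$

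**Lemma 3** *Let $\lambda$ have support $\Omega$ and let $H(\mu|\lambda)<\infty$. Suppose that $\pi$ is carried by $\{\nu\ll\lambda\}$ and charges every $V(\sigma,\eta)$. Then (1) holds and the posterior is well defined at $\mu$. Almost surely, the large deviation lower bound with rate function $I_\mu$ holds in all three topologies, and*

$$\frac1n\log Z_n\to H(\mu|\lambda),\qquad\text{where }Z_n=\int\prod_{i=1}^n\frac{d\nu}{d\lambda}(X_i)\,d\pi(\nu).$$

For $\Omega=\mathbb N$, let $\mathcal U$ be the countable base of non-empty sets $\{\nu:|\nu(i)-c_i|<\eta,\ i\le k\}$, with $c_i$ and $\eta$ rational. For $U\in\mathcal U$, put $J_U(\mu)=\inf_{\nu\in U}H(\mu|\nu)$.

**Lemma 4** *In the setting of Theorem 3, each $J_U$ is finite and continuous. If $\mu$ has finite support, then almost surely*

$$D_n(U):=n^{-1}\log\pi_n(U)+J_U(L_n)\to0 .$$

**Proof of Theorem 1:** (a) If $H(\mu|\lambda)=\infty$, then (1) fails by Lemma 2(a). Suppose now that (1) fails, and choose $\epsilon>0$ such that $B=\{\nu:H(\mu|\nu)\ge\epsilon\}$ has prior probability one. Since $\int\pi_n(B)\,dm_n=\pi(B)$ and $\mu^n\ll m_n$, almost surely $\pi_n(B)=1$ for all $n$.

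Fix such a sample path, and suppose that the LDP holds with a rate function $I$ satisfying (2). Choose $t\in(0,1/2)$ with $\kappa:=-\log(1-2t)<\epsilon$. The measure

$$\nu_j=(1-2t)\mu+2t\,\lambda(\cdot|G_j)$$

lies in $U_j(t)$. It satisfies $\nu_j\ll\lambda$ and $\nu_j\ge(1-2t)\mu$, so $I(\nu_j)=H(\mu|\nu_j)\le\kappa$. The lower bound of the LDP therefore verifies the hypothesis of Lemma 1. We obtain a closed set $F\subset B$ with

$$\limsup_n\frac1n\log\pi_n(F)\ge-\kappa>-\epsilon\ge-\inf_F I,$$

which contradicts the upper bound.

(b) Let $q$ be the mean of $\pi^*=\sum_{n\ge1}2^{-n}\int Q_n(x;\cdot)\,d\lambda^n(x)$. By Lemma 2(b), some $\mu\ll\lambda$ has $H(\mu|q)=\infty$. By Lemma 2(a), $\pi^*$ is carried by $B=\{\nu:H(\mu|\nu)\ge1\}$. As $\mu^n\ll\lambda^n$, almost surely $Q_n(X_1,\dots,X_n;B)=1$ for all $n$. The argument for (a) now applies with $\epsilon=1$. ∎

**Proof of Theorem 2:** Enumerate $\mathcal D$ as $\sigma_1,\sigma_2,\dots$. Put $g_j=\log(d\sigma_j/d\lambda)$ and choose $\beta_j\ge1$ with $|g_j|\le\beta_j$. Define

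$$\pi\{\sigma_j\}=C\,2^{-j}\exp(-j^2\beta_j^2),$$

where $C$ is the normalizing constant. The $\lambda$-density of the prior mean lies between $\pi\{\sigma_1\}e^{-\beta_1}$ and $C$.

Let $H(\mu|\lambda)<\infty$. Since $\sigma\in V(\sigma,\eta)$, Lemma 3 applies, and only the upper bound remains. Write $\bar g_j=\int g_j\,d\mu=H(\mu|\lambda)-H(\mu|\sigma_j)$. With $s=2/(j\beta_j^2)$, Hoeffding's lemma shows that

$$\exp\Big(s\sum_{i\le n}\big(g_j(X_i)-\bar g_j-1/j\big)\Big),\qquad n\ge0,$$

is a supermartingale. By the maximal inequality,

$$P\Big(\sum_{i\le n}g_j(X_i)\ge n(\bar g_j+1/j)+j^2\beta_j^2\ \text{ for some }n\Big)\le e^{-2j}.$$

Apply the Borel–Cantelli lemma for large $j$, and the strong law for the finitely many other $j$. Almost surely, for each $\eta>0$ and all large $n$,

$$\sum_{i\le n}g_j(X_i)\le n(\bar g_j+\eta)+j^2\beta_j^2\quad\text{for all }j .$$

Bayes' formula then gives, for every $B\in\mathcal B$,

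$$\pi_n(B)\le CZ_n^{-1}\exp\Big(n\big[H(\mu|\lambda)+\eta-\inf_BI_\mu\big]\Big).$$

Since $n^{-1}\log Z_n\to H(\mu|\lambda)$ and $\eta$ is arbitrary, the upper bound follows. ∎

**Proof of Theorem 3:** We transfer the behaviour at finitely supported laws to generic ones by a category argument, following an idea of Freedman [7]. For $U\in\mathcal U$ and $l\ge1$, let

$$O(U,l)=\bigcup_{n\ge l}\big\{\mu:\mu^n\big(|D_n(U)|>1/l\big)<2^{-l}\big\}.$$

This set is open, because $D_n(U)$ is a function of the data alone and $\mu\mapsto\mu^n$ is continuous in variation. It is dense by Lemma 4. By Lemma 2(b), every $\mu$ outside a meagre set lies in all the $O(U,l)$ and has $H(\mu|\lambda)=\infty$.

Fix such a $\mu$. By the Borel–Cantelli lemma and the continuity of $J_U$, almost surely $-J_U(\mu)$ is a limit point of $n^{-1}\log\pi_n(U)$ for every $U\in\mathcal U$. An LDP with rate function $I$ would therefore give

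$$\inf_{\bar U}I\le\inf_UH(\mu|\cdot)\le\inf_UI,\qquad U\in\mathcal U .$$

Shrinking $U$ to a point and using lower semicontinuity, we find $I=H(\mu|\cdot)$. Theorem 1(a) excludes this. ∎

## 3 The LDP for Pólya trees

The prior of Theorem 2 was built for the purpose. We now determine which members of a standard family perform as well.

Let $\lambda$ have support $\Omega$. Let $A_v$, indexed by finite binary words, be Borel sets such that $A_\emptyset=\Omega$ and $A_v$ is the disjoint union of $A_{v0}$ and $A_{v1}$. We assume that:

- $\lambda(A_v)=2^{-|v|}$ and $\lambda(\partial A_v)=0$ for all $v$;
- the cells $A_v$ generate the Borel sets, and every non-empty open set contains a cell.

The dyadic quantile intervals of a positive density on $\mathbb R$ or $[0,1]$ are examples. We take $\mathcal A_k=\{A_v:|v|=k\}$.

Given positive numbers $a_1,a_2,\dots$, the *canonical Pólya tree* $\pi$ is the prior under which the ratios $Y_{v0}=\nu(A_{v0})/\nu(A_v)=1-Y_{v1}$ are independent, with laws $\mathrm{Beta}(a_{|v|+1},a_{|v|+1})$. Its mean is $\lambda$. The family is conjugate [10, 16]: under $\pi_n$ the $Y_{v0}$ are again independent, with laws $\mathrm{Beta}(b_n(v0),b_n(v1))$, where

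$$b_n(w)=a_{|w|}+N_n(w),\qquad N_n(w)=\#\{i\le n:X_i\in A_w\}.$$

Let $\phi(s)=(1-e^{-s})/s$. This function decreases strictly and continuously from $\phi(0)=1$ to $\phi(\infty)=0$. Define

$$\theta=\limsup_{m\to\infty}\frac{m\log2}{a_m},\qquad
\rho=\begin{cases}\phi(\theta),&\text{if }H(\mu|\lambda)<\infty\text{ and }\sum_m1/a_m<\infty,\\0,&\text{otherwise.}\end{cases}$$

We call the first alternative the *regular case*.

**Theorem 4** *Let $\pi$ be a canonical Pólya tree, let $\mu\ll\lambda$, and fix a non-compact topology. The posterior is well defined at $\mu$, and the following statements hold almost surely.*

*(a) For every $B\in\mathcal B$, with the convention $0\cdot\infty=0$,*

$$\limsup_n\frac1n\log\pi_n(B)\le-\rho\inf_BH(\mu|\cdot).$$

*(b) For all $c,\epsilon>0$, there is a closed set $F\in\mathcal B$, which may depend on the sample path, such that*

$$\inf_FH(\mu|\cdot)\ge c\qquad\text{and}\qquad\limsup_n\frac1n\log\pi_n(F)\ge-\rho c-\epsilon .$$

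*(c) If $H(\mu|\lambda)<\infty$, $\sum1/a_m<\infty$ and $a_m/m\to\infty$, that is, if $\rho=1$, then $\pi_n$ obeys the LDP with rate function $I_\mu$. Otherwise it obeys no LDP, whatever the rate function.*

**Remark:** For non-decreasing $a_m$, the condition $\sum1/a_m<\infty$ implies $a_m/m\to\infty$. Thus the customary choice $a_m=m^2$ gives the LDP in total variation at every law permitted by Theorem 1(a). If we lower $a_m$ to $m$ only when $m$ is a power of two, then (1) still holds at all these laws. However, $\rho$ drops to $1/(2\log2)\approx0.72$, and the LDP is lost. Dirichlet priors with mean $\lambda$ correspond to $a_m\propto2^{-m}$ [5], and have $\rho=0$.

Write $\mu_v=\mu(A_v)$ and $p_v=\mu_{v0}/\mu_v$, and let

$$d(p,y)=p\log\frac py+(1-p)\log\frac{1-p}{1-y}.$$

Words with $\mu_v=0$ are omitted from all sums weighted by $\mu_v$. The chain rule for $H_k$ gives

$$H(\mu|\nu)=\sum_v\mu_v\,d(p_v,Y_{v0}), \tag{3}$$

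and the terms with $|v|<k$ add up to $H_k(\mu|\nu)$. The next four lemmas are also proved in the appendix.

**Lemma 5** *Let $Y\sim\mathrm{Beta}(b_0,b_1)$ and $p\in[0,1]$. Put $y=b_0/(b_0+b_1)$ and $\Delta=d(p,y)+p/b_0+(1-p)/b_1$. Then $E\,d(p,Y)\le\Delta$. If moreover $0<\delta\le1$, $s\ge0$, $sp\le(1-\delta)b_0$ and $s(1-p)\le(1-\delta)b_1$, then*

$$\log E\,e^{s\,d(p,Y)}\le s\,\delta^{-4}\Delta .$$

**Lemma 6** *The posterior is well defined at every $\mu\ll\lambda$. In the regular case, $\pi$ satisfies the hypotheses of Lemma 3. Otherwise $H(\mu|\nu)=\infty$ for $\pi$-almost every $\nu$.*

**Lemma 7** *Put $y_n(v)=b_n(v0)/(b_n(v0)+b_n(v1))$. In the regular case, almost surely*

$$\Delta_n:=\sum_v\mu_v\,d(p_v,y_n(v))+\sum_{w\ne\emptyset}\frac{\mu_w}{b_n(w)}\longrightarrow0 .$$

The constant $\phi(\theta)$ comes from the most undersampled cell of the tree. It is identified by the following lemma, which is in the spirit of the Erdős–Rényi law [4].

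**Lemma 8** *Let $\mu\ll\lambda$. The following statements hold almost surely.*

*(a) If $0<r<\phi(\theta)$, then for all large $n$ we have $b_n(w)\ge rn\mu_w$ for every $w\neq\emptyset$.*

*(b) If $r>\phi(\theta)$, there is a sequence of pairs $(n,w)$, with $n\to\infty$ and $|w|\to\infty$, along which $b_n(w)\le rn\mu_w$.*

**Proof of Theorem 4:** The posterior is well defined by Lemma 6. Hence any fixed set of prior probability one almost surely has posterior probability one for all $n$. This applies to

$$\mathcal M_0=\{\nu:\nu(\partial A_v)=0\text{ for all }v\}.$$

We also use the finite inverse Sanov theorem [8]. It states that, for a prior of full support on a finite simplex, if the empirical measures converge to $p$, then the posteriors obey the LDP with rate function $H(p|\cdot)$. By conjugacy, the law under $\pi_n$ of $(\nu(A_w))_{|w|=k}$ has density proportional to $\prod_w\nu(A_w)^{N_n(w)}$ with respect to its prior law, which has full support. So almost surely, for every $k$,

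$$(\nu(A_w))_{|w|=k}\ \text{ obeys the LDP under }\pi_n\text{, with rate function }H_k(\mu|\cdot). \tag{4}$$

(a) We may assume $\rho>0$. Take $0<r<r'<\rho$ and $\delta=1-r/r'$. By Lemma 8(a), for large $n$ we have $rn\mu_w\le(1-\delta)b_n(w)$ for all $w\neq\emptyset$. Apply Lemma 5 at each word $v$, with $p=p_v$ and $s=rn\mu_v$. By (3), independence, monotone convergence and Lemma 7,

$$\log\int e^{rnH(\mu|\nu)}\,d\pi_n(\nu)\le rn\,\delta^{-4}\Delta_n=o(n).$$

Markov's inequality gives (a) with $r$ in place of $\rho$. Now let $r\uparrow\rho$.

(b) Put $B=\{\nu\in\mathcal M_0:H(\mu|\nu)\ge c\}$. Choose $r>\rho$ and $t\in(0,1/3)$ such that

$$\kappa:=rc-\log(1-3t)\le\rho c+\epsilon .$$

By Lemma 1, it is enough to show that, for each fixed $j$,

$$\limsup_n\frac1n\log\pi_n(B\cap U_j(t))\ge-\kappa. \tag{5}$$

Outside the regular case, $\pi_n(B)=1$ by Lemma 6. Choose a cell $A\subset G_j$. The set $\{\nu:\nu(A)>t\}$ lies in $U_j(t)$ and contains $(1-3t)\mu+3t\lambda(\cdot|A)$. Thus (5) follows from (4).

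In the regular case, let $(n,w)$ run through the sequence of Lemma 8(b), and let $v$ be the parent of $w$. Note that $\mu_w>0$. Put $\nu_j=(1-3t)\mu+3t\lambda(\cdot|G_j)$. Since $\lambda(A_v)\to0$, absolute continuity gives $\mu_v\to0$ and $\nu_j(A_v)\to0$. Consider the events

$$E_1=\{\nu(G_j\setminus A_v)>t\},\qquad E_2=\Big\{Y_w\le\exp\Big(-\frac{c+\mu_v\log2}{\mu_w}\Big)\Big\}.$$

They are independent under $\pi_n$, because the restriction of $\nu$ to the complement of $A_v$ is determined by the splits at words other than $v$.

Once $\nu_j(A_v)<t$, the event $E_1$ contains the fixed ball $\{\|\nu-\nu_j\|<t\}$. By the lower bound of Lemma 3 in the variation topology,

$$\pi_n(E_1)\ge\exp\big(n\log(1-3t)-o(n)\big).$$

If $b'\ge1$, a $\mathrm{Beta}(b,b')$ variable is stochastically smaller than a $\mathrm{Beta}(b,1)$ variable, so it lies in $[0,y]$ with probability at least $y^b$. Since $a_m\to\infty$, this applies eventually to $Y_w$. As $b_n(w)\le rn\mu_w$, we get

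$$\pi_n(E_2)\ge\exp\big(-rn(c+\mu_v\log2)\big)=\exp(-rnc-o(n)).$$

On $E_2$, the term of (3) indexed by $v$ gives

$$H(\mu|\nu)\ge\mu_w\log(1/Y_w)-\mu_v\log2\ge c.$$

Hence $E_1\cap E_2\cap\mathcal M_0\subset B\cap U_j(t)$, which proves (5). In both cases the resulting set $F$ lies in $\mathcal M_0$.

(c) Suppose $\rho=1$. The lower bound follows from Lemmas 3 and 6. The upper bound follows by applying (a) to $B\cap\{\nu\ll\lambda\}$, since $\pi_n$ is carried by $\{\nu\ll\lambda\}$.

Suppose next that $\rho<1$ and that the LDP holds with some rate function $I$. We claim that $I\ge H(\mu|\cdot)$ on $\mathcal M_0$. Let $\nu\in\mathcal M_0$ and $c<H(\mu|\nu)$. Choose $k$ with $H_k(\mu|\nu)>c$, and a closed neighbourhood $K$ of $(\nu(A_w))_{|w|=k}$ in the simplex on which $H_k(\mu|\cdot)>c$. The cells are continuity sets of $\nu$, so $\nu$ lies in the weak interior of the preimage of $K$. Comparing the assumed lower bound with the upper bound in (4) gives $I(\nu)\ge c$, which proves the claim.

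Now take $F\subset\mathcal M_0$ from (b), with $c=1$ and $\epsilon<1-\rho$. Then $\inf_FI\ge1$, whereas $\limsup_n n^{-1}\log\pi_n(F)>-1$. This contradicts the upper bound. ∎

## 4 Conclusion

Sanov's theorem holds for every law, on every Polish space, in the $\tau$-topology. Its Bayesian inverse has a smaller range. Among the three topologies considered, it can hold at every law on an infinite space only in the setting of [9], where $\Omega$ is compact and the topology is weak. In the other settings, a well defined posterior can satisfy it only at laws of finite entropy relative to the prior mean. This bound is attained, even in total variation, by a countable prior on any infinite Polish space and by the canonical Pólya trees of Theorem 4(c).

Our positive results are almost sure statements for iid data, whereas [9] covers every sequence whose empirical measures converge weakly. Also, Theorem 4 shows that Schwartz's condition does not by itself give the LDP. We leave open what must be added to it for a general prior.

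## A Proofs

**Proof of Lemma 1:** Choose $n_1<n_2<\cdots$ with $P_{n_j}(B\cap U_j(t))\ge e^{-n_j(\kappa+1/j)}$. The weak topology is Polish, so by inner regularity there is a weakly compact set $C_j\subset B\cap U_j(t)$ carrying at least half of this probability. The set $F=\bigcup_jC_j$ belongs to $\mathcal B$ and satisfies the required estimate.

Each $C_j$ is closed in all three topologies, so it is enough to show that the family $(C_j)$ is locally finite. Let $W_J$ be the set $\bigcup_{j\ge J}G_j$ in the $\tau$ and variation cases, and the closure of that set in the weak case. In every case $W_J\downarrow\emptyset$. The sets $\{\nu:\nu(W_J)<t\}$ are therefore an open cover of $\mathcal M$, and the $J$th of them misses $C_j$ for all $j\ge J$. ∎

**Proof of Lemma 2:** (a) Call the measure $\pi$, and choose $c<\infty$ such that $D=\{\nu:H(\mu|\nu)\le c\}$ has $\pi(D)>0$. Let $\bar\nu$ be the mean of $\pi(\cdot|D)$. Jensen's inequality gives $H_k(\mu|\bar\nu)\le c$ for all $k$, so $H(\mu|\bar\nu)\le c$. Since $q\ge\pi(D)\bar\nu$, we have $H(\mu|q)\le c-\log\pi(D)$.

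(b) Let $\lambda$ have support $\Omega$. As $q(G_j)\to0$, we may pass to a subsequence with $q(G_j)\le\exp(-4^j)$. Put $\mu^*=\sum_j2^{-j}\lambda(\cdot|G_j)$, so that $\mu^*\ll\lambda$. If $\mu\ge s\mu^*$ for some $s>0$, the partition $\{G_j,G_j^c\}$ gives $H(\mu|q)\ge s2^j-\log2$ for all $j$, and hence $H(\mu|q)=\infty$. Such measures include $\mu^*$ and are dense in variation. The closed sets $\{\mu:H(\mu|q)\le k\}$ therefore have empty interior. ∎

**Proof of Lemma 3:** We first prove an approximation statement. In each of the three topologies, if $I_\mu(\nu)<\infty$ and $\eta>0$, then every neighbourhood of $\nu$ contains some $\sigma\in\mathcal D$ with

$$H(\mu|\sigma)<H(\mu|\nu)+\eta. \tag{6}$$

Suppose $\nu\ll\lambda$. Replacing $\nu$ by $(1-s)\nu+s\lambda$ moves it by at most $s$ in variation, and raises $H(\mu|\nu)$ by at most $-\log(1-s)$. We may therefore assume that $\nu$ charges every $\lambda$-positive cell. The measures $\nu_k=\sum_{A\in\mathcal A_k}\nu(A)\lambda(\cdot|A)$ converge to $\nu$ in variation, by martingale convergence. Moreover,

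$$H(\mu|\nu_k)=H_k(\mu|\nu)+H(\mu|\lambda)-H_k(\mu|\lambda)\longrightarrow H(\mu|\nu).$$

Rational approximation of the weights now gives (6).

In the weak topology, $\nu$ may also have a part singular to $\lambda$. As $\lambda$ has support $\Omega$, that part is a weak limit of absolutely continuous measures of the same mass. Substituting one of them does not increase $H(\mu|\nu)$, because $\mu\ll\lambda$. This reduces the statement to the previous case. Taking $\nu=\mu$ in (6) also proves (1).

The rest of the argument is of the kind introduced in [18]. Let $f=d\mu/d\lambda$, and choose the densities $f_\nu=d\nu/d\lambda$ jointly measurably. For $V=V(\sigma,\eta)$, put

$$g(x)=\int\log\frac{f_\nu(x)}{f(x)}\,d\pi(\nu|V).$$

The positive part of $\log(f_\nu/f)$ has $\mu$-integral at most one, and $H(\mu|\cdot)$ is bounded on $V$. So Fubini's theorem applies, and $\int g\,d\mu\ge-H(\mu|\sigma)-\eta$. By Jensen's inequality,

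$$\int_V\prod_{i\le n}\frac{f_\nu(X_i)}{f(X_i)}\,d\pi(\nu)\ge\pi(V)\exp\sum_{i\le n}g(X_i). \tag{7}$$

In particular $Z_n>0$ almost surely. Since $Z_n$ is the density of $m_n$ with respect to $\lambda^n$, and $\mu^n\ll\lambda^n$, we get $\mu^n\ll m_n$.

The variable $Z_n'=Z_n/\prod_{i\le n}f(X_i)$ has expectation at most one, so almost surely $Z'_n\le n^2$ for large $n$. By (7), the strong law and Bayes' formula, almost surely

$$\liminf_n\frac1n\log\pi_n(V(\sigma,\eta))\ge-H(\mu|\sigma)-\eta$$

for all $\sigma\in\mathcal D$ and all rational $\eta>0$. In each topology, an open set containing $\sigma$ contains $V(\sigma,\eta)$ for small $\eta$. Together with (6), this proves the lower bound for all sets simultaneously.

Finally, (6) with $\nu=\mu$ and (7) give $\liminf_n n^{-1}\log Z'_n\ge0$. Hence $n^{-1}\log Z_n'\to0$, and the strong law for $\log f(X_i)$ gives $n^{-1}\log Z_n\to H(\mu|\lambda)$. ∎

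**Proof of Lemma 4:** Suppose that $U$ constrains the first $k$ coordinates. We are free to make $\nu$ proportional to $\mu$ on $\{k+1,k+2,\dots\}$ whenever $\mu$ charges that set. So $J_U(\mu)$ is the infimum of the relative entropy on a partition with $k+1$ cells, taken over a non-empty, relatively open, convex subset of the simplex.

By mixing with a strictly positive point of this subset, we see that the infimum over its strictly positive points equals the infimum over its closure. The first infimum is finite and upper semicontinuous in $\mu$. The second is lower semicontinuous in $\mu$, by compactness. Hence $J_U$ is continuous.

Now let $\mu$ have finite support. The likelihood is proportional to $e^{-nH(L_n|\nu)}$, and

$$\int_Ue^{-nH(L_n|\nu)}\,d\pi(\nu)\le e^{-nJ_U(L_n)}.$$

For the reverse bound, take $\nu\in U$ with $H(\mu|\nu)<\infty$, and $0<s<1$. The set $\{\nu'\in U:\nu'(i)>s\nu(i)\text{ for all }i\in\operatorname{supp}\mu\}$ is open and non-empty, so it has positive prior probability. On it we have $H(L_n|\nu')\le H(L_n|\nu)-\log s$, and $H(L_n|\nu)\to H(\mu|\nu)$ almost surely.

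The integral over $U$ therefore equals $\exp(-nJ_U(\mu)+o(n))$. The same argument with $U=\mathcal M$ shows that the normalizing constant is $e^{o(n)}$. Since $J_U(L_n)\to J_U(\mu)$, the lemma follows. ∎

**Proof of Lemma 5:** The digamma function satisfies $\log x-1/x\le\Psi(x)\le\log x$. Hence

$$E[-\log Y]=\Psi(b_0+b_1)-\Psi(b_0)\le-\log y+1/b_0 .$$

The same estimate for $1-Y$ completes the proof of the first claim.

Tilting the law of $Y$ by $e^{s\,d(p,Y)}$ produces the Beta law with parameters $b_0'=b_0-sp\ge\delta b_0$ and $b_1'=b_1-s(1-p)\ge\delta b_1$. Write $E'$ for expectation under this law and $y'$ for its mean. By Jensen's inequality and the first claim,

$$\log Ee^{s\,d(p,Y)}=-\log E'e^{-s\,d(p,Y)}\le sE'd(p,Y)\le s\Big(d(p,y')+\frac p{\delta b_0}+\frac{1-p}{\delta b_1}\Big).$$

It remains to show that $d(p,y')\le\delta^{-4}d(p,y)$. We have $y'\ge\delta y$ and $1-y'\ge\delta(1-y)$. Also

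$$y'-p=\frac{b_0+b_1}{b_0'+b_1'}\,(y-p),$$

so $|y'-p|\le|y-p|/\delta$. The required bound now follows from the identity

$$d(p,y)=(y-p)^2\int_0^1\frac{t\,dt}{u_t(1-u_t)},\qquad u_t=(1-t)p+ty. \qquad ∎$$

**Proof of Lemma 6:** The conditional measures $\nu(\cdot|A_v)$ with $|v|=k$ are independent of each other and of the masses of these cells. Their means are $\lambda(\cdot|A_v)$. So, on a product of $n$ distinct cells of level $k$, the measure $m_n$ is a positive multiple of $\lambda^n$. As $k$ varies, these products cover $\lambda^n$-almost all of $\Omega^n$. Hence $\mu^n\ll\lambda^n\ll m_n$.

If $H(\mu|\lambda)=\infty$, the last assertion of the lemma follows from Lemma 2(a). If $\sum1/a_m=\infty$, we use (3) and Pinsker's inequality to get

$$H(\mu|\nu)\ge2\sum_v\mu_v(p_v-Y_{v0})^2 .$$

The summands are independent and lie in $[0,1]$. Their expectations add up to at least $\sum_m1/(8a_m+4)=\infty$, so the series diverges almost surely.

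Consider now the regular case. Since $d(y,1/2)\le(2y-1)^2$, the chain rule gives

$$\int H(\nu|\lambda)\,d\pi(\nu)\le\sum_m\frac1{2a_m+1}<\infty. \tag{8}$$

Thus $\nu\ll\lambda$ almost surely. Fix $\sigma\in\mathcal D$ and $\eta>0$. For large $k$, the density of $\sigma$ is constant on the cells of level $k$, and then

$$\|\nu-\sigma\|\le\sum_{|v|=k}|\nu(A_v)-\sigma(A_v)|+T_k,\qquad H(\mu|\nu)=H_k(\mu|\nu)+T_k',$$

where

$$T_k=\sum_{|v|=k}\sigma(A_v)\,\|\nu(\cdot|A_v)-\lambda(\cdot|A_v)\|,\qquad T'_k=\sum_{|v|\ge k}\mu_v\,d(p_v,Y_{v0}).$$

Applying (8) to the subtrees and using Pinsker's inequality, we get $ET_k\le(\sum_{m>k}1/a_m)^{1/2}$. By Lemma 5,

$$ET_k'\le H(\mu|\lambda)-H_k(\mu|\lambda)+\sum_{m>k}1/a_m .$$

So for some large $k$, the event $\{T_k+T'_k<\eta/2\}$ has positive prior probability.

This event is independent of $(\nu(A_v))_{|v|=k}$, whose law has full support. With positive probability, that vector satisfies both $\sum|\nu(A_v)-\sigma(A_v)|<\eta/2$ and $H_k(\mu|\nu)<H_k(\mu|\sigma)+\eta/2$. Since $H_k\le H$, it follows that $\pi(V(\sigma,\eta))>0$. ∎

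The last two proofs use a form of Lundberg's inequality. Let $S_l=\xi_1+\dots+\xi_l$ be a sum of iid Bernoulli($p$) variables, and let $s,x>0$ and $0\le r\le\phi(s)$. Then $Ee^{s(rp-\xi_1)}\le\exp\big(srp-p(1-e^{-s})\big)\le1$. The maximal inequality for non-negative supermartingales gives

$$P(rlp-S_l\ge x\text{ for some }l)\le e^{-sx}. \tag{9}$$

**Proof of Lemma 7:** Every term of $\Delta_n$ tends to zero almost surely, by the strong law. The second series is dominated by $\sum_w\mu_w/a_{|w|}=\sum_m1/a_m$. To dominate the first, put $z_l=(a+S_l)/(2a+l)$ for $a>0$. We claim that

$$E\sup_{l\ge0}d(p,z_l)\le C\big(d(p,1/2)+1/a\big) \tag{10}$$

for an absolute constant $C$.

The successive observations in $A_v$ fall in $A_{v0}$ independently with probability $p_v$. So (10) implies

$$E\sum_v\mu_v\sup_nd(p_v,y_n(v))\le C\Big(H(\mu|\lambda)+\sum_m1/a_m\Big)<\infty,$$

and the lemma follows by dominated convergence on almost every sample path.

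To prove (10), let $R=\sup_l\max\{p/z_l,(1-p)/(1-z_l)\}$, so that $d(p,z_l)\le\log R\le R$. If $t\ge4$ and $p/z_l>t$, then $lp/t-S_l>a/2$. Apply (9) with $r=1/t$ and $s=t/2$, and argue symmetrically for $1-p$. This gives $P(R>t)\le2e^{-at/4}$ for $t\ge4$. Therefore

$$E[R;R>4]\le8e^{-a}(1+1/a)\le16/a .$$

It remains to treat the event $\{R\le4\}$. If $p\notin[1/4,3/4]$, then on this event $d(p,z_l)\le\log4$, while $d(p,1/2)\ge1/8$. This proves (10) for such $p$.

If $p\in[1/4,3/4]$, then on this event $z_l$ and $1-z_l$ are both at least $1/16$. Hence

$$d(p,z_l)\le\frac{(z_l-p)^2}{z_l(1-z_l)}\le256\Big(|p-\tfrac12|+\frac{|S_l-lp|}{2a+l}\Big)^2 .$$

Let $M_l=\sum_{i\le l}(\xi_i-p)/(2a+i)$. Summation by parts gives $|S_l-lp|/(2a+l)\le2\sup_i|M_i|$. Doob's inequality gives

$$E\sup_iM_i^2\le\sum_{i\ge1}(2a+i)^{-2}\le\frac1{2a}.$$

Since $2(p-\tfrac12)^2\le d(p,1/2)$, this completes the proof of (10). ∎

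**Proof of Lemma 8:** By monotonicity, it is enough to prove each statement almost surely for a fixed rational $r$.

(a) Write $r=\phi(s)$, where $s>\theta$. By (9), the probability that $b_n(w)<rn\mu_w$ for some $n$ is at most $e^{-sa_{|w|}}$. Since $s>\theta$, we have $\sum_m2^me^{-sa_m}<\infty$. So almost surely only finitely many words ever violate the inequality. As $r<1$, the strong law shows that each of these words violates it for only finitely many $n$.

(b) If $r>1$, choose at each level a word with $\mu_w>0$ and apply the strong law.

If $r\le1$, choose $r'\in(\phi(\theta),r)$ and write $r'=\phi(s)$, where $0<s<\theta$. Note that $r'>e^{-s}$. Fix a finite $\theta'\in(s,\theta)$, and set

$$x_m=\frac{m\log2}{\theta'},\qquad t_m=\frac{x_m}{r'-e^{-s}} .$$

By the definition of $\theta$, we have $a_m\le x_m$ for infinitely many $m$.

Let $\Pi$ be a Poisson process of rate one, independent of the data. For each $m$, the processes $u\mapsto N_{\Pi(u)}(w)$ with $|w|=m$ are independent Poisson processes of rates $\mu_w$. For $\mu_w>0$, put $u_w=t_m/\mu_w$. The variables $N_{\Pi(u_w)}(w)$ of level $m$ are then independent, and each is Poisson with mean $t_m$. By Cramér's theorem, each of them is at most $e^{-s}t_m$ with probability

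$$\exp\big(-t_m(1-e^{-s}-se^{-s})+o(m)\big)=\exp(-sx_m+o(m))=2^{-ms/\theta'+o(m)}.$$

At least $2^m\lambda\{d\mu/d\lambda>0\}$ words of length $m$ have $\mu_w>0$. The probability that all the variables of level $m$ exceed $e^{-s}t_m$ is therefore at most $\exp(-2^{m(1-s/\theta')+o(m)})$, which is summable in $m$.

So almost surely, for every large $m$, some word $w$ of length $m$ has $N_n(w)\le e^{-s}t_m$ at $n=\Pi(u_w)$. For those $m$ with $a_m\le x_m$, this gives

$$b_n(w)\le x_m+e^{-s}t_m=r'u_w\mu_w .$$

Finally, $u_w\ge t_m\to\infty$ and $\Pi(u)/u\to1$ almost surely. Hence $n\to\infty$ along these pairs, and eventually $b_n(w)\le rn\mu_w$. This conclusion involves only the data, so Fubini's theorem removes the auxiliary process $\Pi$. ∎
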